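# A Short Proof of the Coreset Theorem for the Fuzzy $K$-Means Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Blömer, Brauer, and Bujna proved that the fuzzy $K$-means problem has small coresets. We give a short, elementary proof of their theorem. First, we flip one biased coin per point, which preserves the cost of any fixed solution with high probability. Second, we show that a change of variable turns the cost of a point into a Lipschitz function on a bounded cube. Third, we use this fact and a count of hyperplane cells to reduce all solutions to a few representatives. The resulting coreset is valid for all solutions, balanced or not. For fuzzifiers $m\ge2$, the dependence of its size on $K$ and $\epsilon$ is $K^m\epsilon^{-2}$, compared with the previous $K^{4m-1}\epsilon^{-3}$.

## 1 Introduction

The fuzzy $K$-means objective originates with [Dunn, 1973] and [Bezdek et al., 1984], and it has become a standard model for overlapping clusters. A coreset is a small weighted subset of the data on which every solution has nearly its original cost. The first coresets for this objective are due to [Blömer et al., 2016].

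### 1.1 Fuzzy $K$-Means Problem

Throughout, $X=\{x_n\}_{n\in[N]}\subset\mathbb R^D$ is an unweighted data set, $K\in\mathbb N$, and the fuzzifier is a real number $m>1$. A *solution* is a family of means $C=\{\mu_k\}_{k\in[L]}\subset\mathbb R^D$ with $1\le L\le K$. All norms are Euclidean.

**Definition 1 (Fuzzy $K$-Means Costs).** For $u\in[0,\infty)^L$, let
$$h(u):=\min\Big\{\sum_{k=1}^L r_k^m u_k \;\Big|\; r_1,\dots,r_L\ge0,\ \sum_{k=1}^L r_k=1\Big\}.$$
The costs of a solution $C$ on the point $x_n$ and on $X$ are
$$\phi_n(C):=h\big(\|x_n-\mu_1\|^2,\dots,\|x_n-\mu_L\|^2\big)\qquad\text{and}\qquad \phi_X(C):=\sum_{n=1}^N\phi_n(C).$$
For a weighted subset $S=\{(x_n,w_n)\}_{n\in I}$ with $I\subseteq[N]$, let $\phi_S(C):=\sum_{n\in I}w_n\phi_n(C)$. The optimal costs are denoted by $\phi_X^{OPT}$ and $\phi_S^{OPT}$.

The function $h$ is nondecreasing in each coordinate. Moreover, since $\sum_k r_k^m\le1$, for all $t\ge0$ we have
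$$h(tu)=t\,h(u)\qquad\text{and}\qquad h(u_1+t,\dots,u_L+t)\le h(u)+t. \tag{1}$$
In particular, $h$ is continuous.

### 1.2 Optimal Memberships

If all $u_k$ are positive, then Hölder's inequality gives
$$1=\Big(\sum_k r_k\Big)^m\le\Big(\sum_k r_k^mu_k\Big)\Big(\sum_k u_k^{-1/(m-1)}\Big)^{m-1},$$
with equality when the memberships $r_k$ are proportional to $u_k^{-1/(m-1)}$. This yields the well-known formula (see [Hathaway and Bezdek, 1995])
$$h(u)=\Big(\sum_k u_k^{-1/(m-1)}\Big)^{1-m}. \tag{2}$$

### 1.3 Relation to the $K$-Means Problem

Let $d(x,C):=\min_{\mu\in C}\|x-\mu\|$ and $\mathrm{km}_X(C):=\sum_n d(x_n,C)^2$. The weighted version $\mathrm{km}_S$ is defined like $\phi_S$. Convexity gives $\sum_k r_k^m\ge K^{1-m}$, and we may put all membership on a single mean. Hence,
$$K^{1-m}\min_k u_k\le h(u)\le\min_k u_k,\qquad\text{and so}\qquad \mathrm{km}_X(C)\le K^{m-1}\phi_X(C). \tag{3}$$

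## 2 Our Contribution

The main theorem of [Blömer et al., 2016, Theorem 7] concerns integer $m\ge2$ and *balanced* solutions, in which every cluster has a certain minimum membership mass. With probability at least $1-\delta$, it provides a coreset for these solutions of size
$$\mathcal O\big(\log(N)\,(\log\log N)^2\cdot D\cdot K^{4m}\cdot m^2\cdot\epsilon^{-7}\cdot\log(\delta^{-1})\big), \tag{4}$$
in time $N$ times this bound. The closest earlier work is the sequel [Blömer et al., 2018]. For constant $m>1$, it removes the balance condition and obtains integer weights, runtime $\mathcal O(NDK\log(\delta^{-1})+|S|)$, and size
$$\mathcal O\big(\log(N)\,(\log\log N)^2\cdot D\cdot K^{4m-1}\cdot\epsilon^{-3}\cdot\log(\delta^{-1})\big). \tag{5}$$

Both proofs follow [Chen, 2009]. They sample from rings, move the means to an exponential grid, and track the effect of this move on the fuzzy and the $K$-means costs, for both the data and the sample. Means outside the grid need a separate argument, which is the reason for the balance condition. Removing that condition requires a further theorem on negligible clusters and a weak-to-strong reduction. We know of no simpler earlier proof.

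We prove a theorem that implies both results and needs none of these steps. The key is Lemma 11. It maps each normalized squared distance into the bounded interval $[0,m)$ in such a way that the cost becomes Lipschitz. We can then round on a uniform scale, treating near and far means alike. Each mean is rounded separately, and its rounded values are determined by *linear* inequalities, so the outcomes are easy to count.

To our knowledge, Lemma 11 and this use of it are new. The other ingredients are known:

- Sampling by sensitivity, and covering the normalized cost functions by means of an arrangement, are ideas of [Langberg and Schulman, 2010]. They were developed into a general framework by [Feldman and Langberg, 2011]. We use no theorem of this framework and need no bound on the combinatorial dimension of the functions (2).
- Lemma 9 adapts the usual sensitivity bound for $K$-means, as in [Lucic et al., 2016].
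- The linearization of squared distances and the cell count in Lemma 7 are classical (see [Matoušek, 2002]).

Only two results are used without proof: Bernstein's inequality and the $K$-means approximation algorithm of [Aggarwal et al., 2009]. The earlier constructions start with the same algorithm.

Section 3 states the main theorem, which is proved in Appendices A and B. Section 4 records a by-product on weak coresets that the main proof does not use. As usual, logarithms inside $\mathcal O(\cdot)$ are taken to be at least $1$, and operations on real numbers and biased coin flips take unit time.

## 3 A Coreset for Fuzzy $K$-Means

**Definition 2 (Coresets).** A weighted subset $S$ of $X$ is a *$(K,\epsilon)$-coreset* if every solution $C$ satisfies
$$(1-\epsilon)\,\phi_X(C)\le\phi_S(C)\le(1+\epsilon)\,\phi_X(C).$$

**Theorem 3 (Coresets for All Solutions).** Given $X\subset\mathbb R^D$, $K\in\mathbb N$, $m>1$, and $\epsilon,\delta\in(0,1]$, Algorithm 8 computes a subset $S$ of $X$ with positive integer weights that is a $(K,\epsilon)$-coreset with probability at least $1-\delta$. Its size is
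$$|S|=\mathcal O\Big((K^{m-1}+K)\cdot\epsilon^{-2}\cdot\big(KD\log(mN)+\log(\delta^{-1})\big)\Big),$$
and the runtime is $\mathcal O(NDK\log(\delta^{-1}))$. The hidden constants are absolute.

*Proof.* See Appendix B. ∎

Since $K^m+K^2\le2K^{4m-1}$ and $\log(mN)=\mathcal O(m\log N)$, this size is within (4) and, for constant $m$, within (5). The runtime is also within both earlier bounds. Thus, Theorem 3 contains both earlier theorems.

Because all solutions are covered, approximations carry over directly (cf. [Blömer et al., 2016, Theorem 8]).

**Corollary 4 (Approximations).** Let $\epsilon\in(0,1]$, $c\ge1$, and let $S$ be a $(K,\epsilon/3)$-coreset. If $\phi_S(C)\le c\,\phi_S^{OPT}$, then $\phi_X(C)\le(1+\epsilon)\,c\,\phi_X^{OPT}$.

*Proof.* We have $(1-\epsilon/3)\phi_X(C)\le c\,\phi_S^{OPT}\le(1+\epsilon/3)\,c\,\phi_X^{OPT}$ and $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon$. ∎

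## 4 A Weak Coreset for Fuzzy $K$-Means

If the means come from a finite set, the sampling step alone suffices. This gives [Blömer et al., 2016, Theorem 5] with a size that does not depend on $N$.

**Theorem 5 (Weak Coresets).** Given the input of Theorem 3 and a set $\Gamma\subset\mathbb R^D$ of $\gamma$ points, one can compute in time $\mathcal O(NDK\log(\delta^{-1}))$ a weighted subset $S$ of $X$ of size
$$\mathcal O\big(K^{2m-1}\epsilon^{-2}(K\log\gamma+\log(\delta^{-1}))\big)$$
such that, with probability at least $1-\delta$, all sets $C\subseteq\Gamma$ with $1\le|C|\le K$ satisfy
$$|\phi_S(C)-\phi_X(C)|\le\epsilon\,\phi_X(C)\qquad\text{and}\qquad|\mathrm{km}_S(C)-\mathrm{km}_X(C)|\le\frac{\epsilon}{K^{m-1}}\,\mathrm{km}_X(C).$$

*Proof.* See Appendix C. ∎

## A Preliminaries

**Theorem 6 (Cited Results).**

1. ([Aggarwal et al., 2009].) There are absolute constants $\alpha,\beta\ge1$ and an algorithm that computes, in time $\mathcal O(NDK\log(\delta^{-1}))$, a set $A\subset\mathbb R^D$ with $|A|\le\beta K$ such that, with probability at least $1-\delta/2$,
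$$\mathrm{km}_X(A)\le\alpha\,\mathrm{km}_X(C)\quad\text{for all solutions }C. \tag{6}$$
2. (Bernstein's inequality, see [Boucheron et al., 2013, Chapter 2].) Let $Z_1,\dots,Z_N$ be independent random variables with mean $0$ such that $|Z_n|\le1/\lambda$ and $\sum_n\mathbb E[Z_n^2]\le1/\lambda$. Then, for all $t\in(0,1]$,
$$\Pr\Big[\Big|\sum_nZ_n\Big|\ge t\Big]\le2\exp\Big(-\frac{\lambda t^2}{2+2t/3}\Big)\le2e^{-\lambda t^2/3}.$$

A single run of the algorithm of [Aggarwal et al., 2009] takes time $\mathcal O(NDK)$ and succeeds with constant probability. The form above follows by keeping the cheapest of $\mathcal O(\log(\delta^{-1}))$ runs.

**Lemma 7 (Cell Count).** Let $\ell_1,\dots,\ell_M$ be affine functions on $\mathbb R^p$. Call two points equivalent if they satisfy the same inequalities $\ell_j\ge0$. Then there are at most $(M+1)^p$ equivalence classes.

*Proof.* We use induction on $M$. The cases $M=0$ and $p=0$ are trivial. The first $M-1$ functions define at most $M^p$ classes, all convex. If $\ell_M$ splits one of them in two, then $\{\ell_M=0\}$ is a hyperplane, and by convexity it meets that class. By the induction hypothesis inside this hyperplane, it meets at most $M^{p-1}$ classes. Finally, $M^p+M^{p-1}\le(M+1)^p$. ∎

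## B Proof of Theorem 3

**Algorithm 8 (Coreset).** The input is $X$, $K$, $m$, $\epsilon$, and $\delta$.

1. Compute $A$ as in Theorem 6. Partition $[N]$ by assigning each $x_n$ to a nearest point of $A$, and let $P_n$ be the part that contains $n$. Let $\rho_n:=d(x_n,A)^2/\mathrm{km}_X(A)$, where $0/0:=0$.
2. Let $\kappa:=\alpha K^{m-1}$, $T:=6\kappa+3\beta K$, and
$$s_n:=3\kappa\rho_n+\frac{3}{|P_n|}\Big(1+\kappa\sum_{i\in P_n}\rho_i\Big).$$
3. Let $B:=(mN^2+1)^{D+2}$ and $\lambda:=12\,\epsilon^{-2}\ln(12B^K/\delta)$.
4. Let $w_n:=\lceil1/(\lambda s_n)\rceil$. Independently for each $n$, put $(x_n,w_n)$ into $S$ with probability $1/w_n$.
5. Return $S$ if $|S|\le2\lambda T$, and the empty set otherwise.

The bound $2\lambda T$ is the size claimed in Theorem 3. Step 1 takes time $\mathcal O(NDK\log(\delta^{-1}))$ and dominates the runtime. It remains to prove the coreset property.

From now on, we fix an outcome of Step 1 that satisfies (6), and $S$ denotes the sample from Step 4. If $\phi_X(C)=0$, then $\phi_S(C)=0$. Hence, we only consider solutions of positive cost.

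### B.1 A Single Solution

**Lemma 9 (Sensitivities).** We have $\sum_ns_n\le T$, and $\phi_n(C)\le s_n\phi_X(C)$ for all $n$ and all solutions $C$.

*Proof.* The first claim holds because $\sum_n\rho_n\le1$ and there are at most $\beta K$ parts.

For $i\in P_n$, the points $x_n$ and $x_i$ are assigned to the same point of $A$. Therefore, every mean $\mu_k$ satisfies
$$\|x_n-\mu_k\|^2\le3\|x_i-\mu_k\|^2+3d(x_n,A)^2+3d(x_i,A)^2 .$$
By (6) and (3), $\mathrm{km}_X(A)\le\kappa\,\phi_X(C)$. Using the monotonicity of $h$ and (1), we obtain
$$\phi_n(C)\le3\phi_i(C)+3\kappa(\rho_n+\rho_i)\,\phi_X(C).$$
Now average over $i\in P_n$ and use $\sum_{i\in P_n}\phi_i(C)\le\phi_X(C)$. ∎

Let $\xi_n\in\{0,1\}$ indicate whether $x_n$ is sampled, and define
$$q_n(C):=\frac{\phi_n(C)}{s_n\phi_X(C)}\qquad\text{and}\qquad Y_n:=(\xi_nw_n-1)s_n .$$
Then $\sum_ns_nq_n(C)=1$, and $q_n(C)\in[0,1]$ by Lemma 9. The relative error of the sample is
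$$\mathrm{err}(C):=\frac{\phi_S(C)-\phi_X(C)}{\phi_X(C)}=\sum_{n=1}^NY_n\,q_n(C). \tag{7}$$
We have $|\xi_nw_n-1|\le w_n-1$. This is clear for $w_n\ge2$, and $w_n=1$ forces $\xi_n=1$. So the choice of $w_n$ gives
$$|Y_n|\le(w_n-1)s_n\le1/\lambda. \tag{8}$$

**Lemma 10 (Sampling).** For every fixed solution $C$ and every $t\in(0,1]$,
$$\Pr\big[|\mathrm{err}(C)|\ge t\big]\le2e^{-\lambda t^2/3}\qquad\text{and}\qquad\Pr\big[|S|>2\lambda T\big]\le2e^{-\lambda/3}.$$

*Proof.* The summands in (7) are independent, have mean $0$, and are at most $1/\lambda$ in absolute value. By (8), their variances sum to
$$\sum_n(w_n-1)s_n^2\,q_n(C)^2\le\frac1\lambda\sum_ns_nq_n(C)=\frac1\lambda .$$
Bernstein's inequality gives the first claim.

For the second, note that $\mathbb E|S|=\sum_n1/w_n\le\lambda T$ and $T\ge1$. Hence, Bernstein's inequality applies to $Z_n:=(\xi_n-1/w_n)/(\lambda T)$ with $t=1$. ∎

### B.2 Few Representatives

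Our change of variable is
$$z(t):=\int_0^t\min\{1,\,v^{-m/(m-1)}\}\,dv .$$
The integral over $[0,\infty)$ equals $1+(m-1)$. Thus, $z$ is an increasing bijection from $[0,\infty)$ onto $[0,m)$.

**Lemma 11 (Lipschitz Bound).** Let $\bar h:=\min\{1,h\}$. For all $u,u'\in[0,\infty)^L$,
$$|\bar h(u)-\bar h(u')|\le\sum_{k=1}^L|z(u_k)-z(u'_k)| .$$

*Proof.* By continuity and the triangle inequality, we may assume that $u$ and $u'$ are positive and differ in only one coordinate $k$. Differentiating (2) gives
$$\frac{\partial h}{\partial u_k}=\Big(\frac{h(u)}{u_k}\Big)^{m/(m-1)} .$$
Let $u_k$ increase. As long as $h(u)\le1$, inequality (3) gives $h(u)/u_k\le\min\{1,1/u_k\}$, so this derivative lies in $[0,z'(u_k)]$. Once $h$ has reached $1$, the function $\bar h$ stays constant. Integrating between $u_k$ and $u_k'$ proves the claim. ∎

**Lemma 12 (Representatives).** There is a set $\mathcal G$ of at most $2B^K$ solutions, independent of the coin flips in Step 4, such that for every solution $C$ some $C'\in\mathcal G$ satisfies
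$$|q_n(C)-q_n(C')|\le K/N\quad\text{for all }n\in[N].$$

*Proof.* For $C=\{\mu_k\}_{k\in[L]}$, let
$$u_{nk}:=\frac{\|x_n-\mu_k\|^2}{s_n\phi_X(C)} .$$
By (1) and $q_n(C)\le1$, we have $q_n(C)=\bar h(u_{n1},\dots,u_{nL})$. Call the $N\times L$ matrix with entries $\lfloor Nz(u_{nk})\rfloor$ the *type* of $C$, and let $\mathcal G$ contain one solution of each type that occurs. For two solutions of the same type, corresponding values $z(u_{nk})$ differ by less than $1/N$. So Lemma 11 gives the required bound.

To count the types, write $u_{nk}=\langle b_n,y_k\rangle$, where
$$b_n:=\frac{(\|x_n\|^2,\,-2x_n,\,1)}{s_n}\qquad\text{and}\qquad y_k:=\frac{(1,\,\mu_k,\,\|\mu_k\|^2)}{\phi_X(C)}$$
are vectors in $\mathbb R^{D+2}$. Column $k$ of the type is determined by which of the inequalities
$$\langle b_n,y\rangle\ge z^{-1}(j/N)\qquad(n\in[N],\ j\in\mathbb N,\ 1\le j<mN)$$
hold at $y=y_k$. There are at most $mN^2$ of these inequalities, and they do not depend on $C$. By Lemma 7, at most $B$ different columns occur. Hence, there are at most $\sum_{L=1}^KB^L\le2B^K$ types. ∎

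### B.3 All Solutions

*Proof of Theorem 3.* By Lemma 10 and a union bound, we have $|S|\le2\lambda T$ and $|\mathrm{err}(C')|\le\epsilon/2$ for all $C'\in\mathcal G$, except with probability at most
$$(2B^K+1)\cdot2e^{-\lambda\epsilon^2/12}=(2B^K+1)\cdot\frac{\delta}{6B^K}\le\frac\delta2 .$$
Assume that these bounds hold, so that the algorithm returns $S$. Let $C$ be any solution, and let $C'$ be its representative from Lemma 12. By (7), (8), and $\lambda\ge2K/\epsilon$,
$$|\mathrm{err}(C)|\le|\mathrm{err}(C')|+\sum_{n=1}^N|Y_n|\,|q_n(C)-q_n(C')|\le\frac\epsilon2+N\cdot\frac1\lambda\cdot\frac KN\le\epsilon .$$
Thus, $S$ is a $(K,\epsilon)$-coreset. Since (6) fails with probability at most $\delta/2$, the total failure probability is at most $\delta$. ∎

## C Proof of Theorem 5

Run Algorithm 8 with $\kappa:=\alpha$ and $\lambda:=3K^{2m-2}\epsilon^{-2}\ln(12\gamma^K/\delta)$. Then $T=\mathcal O(K)$, which gives the claimed size, and the runtime is unchanged. Assume (6), and fix one of the at most $\gamma^K$ sets $C$. By (3), its two costs vanish together, so we may assume that both are positive.

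Appendix B.1 does not use (2). It therefore also applies to the fuzzifier $1$, that is, to the $K$-means cost. Lemma 10 with $t=\epsilon/K^{m-1}$ shows that the $K$-means estimate fails with probability at most $\delta/(6\gamma^K)$.

For the fuzzy cost, (3) and the $K$-means case of Lemma 9 give
$$\phi_n(C)\le d(x_n,C)^2\le s_n\,\mathrm{km}_X(C)\le K^{m-1}s_n\,\phi_X(C).$$
Replacing $s_n$ by $K^{m-1}s_n$ and $\lambda$ by $\lambda/K^{m-1}$ leaves the weights $w_n$ unchanged and ensures $q_n(C)\le1$. So the proof of the first claim of Lemma 10 applies. The fuzzy estimate thus fails with probability at most
$$2\exp\big(-\lambda\epsilon^2/(3K^{m-1}))\le\delta/(6\gamma^K).$$

Finally, Step 5 discards the sample with probability at most $2e^{-\lambda/3}\le\delta/6$. Over all sets $C$, these failure probabilities sum to at most $\delta/2$, and (6) fails with probability at most $\delta/2$. ∎

## References

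[Aggarwal et al., 2009] Aggarwal, A., Deshpande, A., and Kannan, R. (2009). Adaptive sampling for k-means clustering. In *APPROX-RANDOM 2009*, volume 5687 of LNCS, pages 15–28.

[Bezdek et al., 1984] Bezdek, J., Ehrlich, R., and Full, W. (1984). FCM: The fuzzy c-means clustering algorithm. *Computers & Geosciences*, 10(2):191–203.

[Blömer et al., 2016] Blömer, J., Brauer, S., and Bujna, K. (2016). On coreset constructions for the fuzzy K-means problem. arXiv:1612.07516, version dated December 23, 2016.

[Blömer et al., 2018] Blömer, J., Brauer, S., and Bujna, K. (2018). Coresets for fuzzy K-means with applications. In *ISAAC 2018*, volume 123 of LIPIcs, pages 46:1–46:12. The bounds and the proof are described here as in the revised version of arXiv:1612.07516.

[Boucheron et al., 2013] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

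[Chen, 2009] Chen, K. (2009). On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 39(3):923–947.

[Dunn, 1973] Dunn, J. C. (1973). A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *Journal of Cybernetics*, 3(3):32–57.

[Feldman and Langberg, 2011] Feldman, D. and Langberg, M. (2011). A unified framework for approximating and clustering data. In *STOC 2011*, pages 569–578.

[Hathaway and Bezdek, 1995] Hathaway, R. J. and Bezdek, J. C. (1995). Optimization of clustering criteria by reformulation. *IEEE Transactions on Fuzzy Systems*, 3(2):241–245.

[Langberg and Schulman, 2010] Langberg, M. and Schulman, L. J. (2010). Universal ε-approximators for integrals. In *SODA 2010*, pages 598–607.

[Lucic et al., 2016] Lucic, M., Bachem, O., and Krause, A. (2016). Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. In *AISTATS 2016*. arXiv:1508.05243.

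[Matoušek, 2002] Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.
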